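# Identifiability of Latent Conjunctive Bayesian Networks: A Short Proof and a Corrected Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent conjunctive Bayesian networks (LCBNs) describe skills that are learned in a prerequisite order and observed only through noisy test responses. The main identifiability theorem of Lee and Gu (2023) asserts that three conditions on the test design suffice to identify the hierarchy and all continuous parameters of the LCBN-based DINA model. Its proof is a reduction to the general theory of hierarchical latent attribute models. We show that the statement is false as printed, by a counterexample with three attributes and five items. We then give a short, self-contained proof of every case in which it is true. The first two conditions alone identify the hierarchy. Given these two, the whole model is identifiable if and only if the third is extended from singleton attributes to parentless attributes with the same children. The proof consists of a covariance identity, a positivity argument, and a comparison of polynomial coefficients.

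## 1 Introduction

Cognitive diagnostic models explain a student's answers on a test through a vector of unobserved binary skills, called attributes. A $\mathbf Q$-matrix (Tatsuoka, 1983) lists the attributes that each item requires. In the Deterministic Input Noisy output "And" gate model (DINA; Junker and Sijtsma, 2001), the chance of a correct answer depends only on whether the student has all of them. Prerequisite relations among the skills form an *attribute hierarchy* (Leighton et al., 2004).

Lee and Gu (2023) equipped such a hierarchy with the conjunctive Bayesian network distribution (Beerenwinkel et al., 2007), which has one parameter per attribute. Their Theorem 1 states that the resulting DINA model is strictly identifiable under three conditions, A, B and C. They obtain it from Theorem 2 of Gu and Xu (2023), which concerns arbitrary distributions on the permissible skill patterns. That citation does all the work of identifying the hierarchy and the item parameters.

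This paper argues directly from the product form of the latent distribution and uses no earlier identifiability result. The direct argument also reveals an error. Condition C asks the test to distinguish singleton attributes, but two ancestor attributes with the same children must be distinguished as well. The printed theorem therefore cannot be proved in full. We prove its conclusion for every design satisfying A, B and C for which that conclusion is true, and we prove nonidentifiability for all the others.

Section 2 sets up the model and relates our argument to earlier work. Section 3 gives the counterexample and the corrected theorem, and Section 4 concludes. The complete proof is in the Supplementary Material that follows the references.

## 2 The LCBN-based DINA Model

### 2.1 DINA model with an attribute hierarchy

There are $K$ attributes and $J$ items, with responses $\mathbf R=(R_1,\dots,R_J)\in\{0,1\}^J$. We identify a pattern $\boldsymbol\alpha\in\{0,1\}^K$ with the set of attributes it contains. The matrix $\mathbf Q=(q_{j,k})$ is known, and item $j$ requires the attributes in $S_j=\{k:q_{j,k}=1\}$. We take every $S_j$ to be nonempty, since an item that requires nothing has no guessing parameter and is independent of the rest.

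Let $s_j$ and $g_j$ be the slipping and guessing parameters. Write $c_j=1-s_j$, and assume as usual that $g_j<c_j$. Given $\boldsymbol\alpha$, the responses are independent, with

$$
\theta_{j,\boldsymbol\alpha}=\mathbb P(R_j=1\mid\boldsymbol\alpha)=\begin{cases}c_j,&\boldsymbol\alpha\supseteq S_j,\\ g_j,&\text{otherwise.}\end{cases}
$$

If $p_{\boldsymbol\alpha}$ is the probability of the pattern $\boldsymbol\alpha$, then for any item set $T$ and any real numbers $y_j$,

$$
\mathbb E\prod_{j\in T}(R_j-y_j)=\sum_{\boldsymbol\alpha}p_{\boldsymbol\alpha}\prod_{j\in T}(\theta_{j,\boldsymbol\alpha}-y_j).\tag{1}
$$

A hierarchy $\mathcal E$ is the set of all prerequisite relations $k\to\ell$, direct or indirect, so it is transitive and acyclic. If $k\to\ell$, we call $k$ a *parent* of $\ell$ and $\ell$ a *child* of $k$. The parents of $\ell$ form the set $\mathrm{pa}(\ell)$. A pattern is *permissible* if it contains the parents of each of its members, and $\mathcal A(\mathcal E)$ is the set of permissible patterns. Define

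$$
D_j=S_j\cup\bigcup_{k\in S_j}\mathrm{pa}(k),\qquad D_T=\bigcup_{j\in T}D_j .
$$

These sets are permissible. A permissible pattern contains $S_j$ exactly when it contains $D_j$.

### 2.2 LCBNs and their moments

In an LCBN, a student who has all the parents of attribute $k$ masters it with probability $t_k\in(0,1)$, and no other student masters it. Equivalently, for independent variables $Z_k\sim\mathrm{Bernoulli}(t_k)$,

$$
\alpha_k=Z_k\prod_{\ell\in\mathrm{pa}(k)}\alpha_\ell=Z_k\prod_{\ell\in\mathrm{pa}(k)}Z_\ell .
$$

Thus $p_{\boldsymbol\alpha}>0$ exactly on $\mathcal A(\mathcal E)$, and $\theta_{j,\boldsymbol\alpha}=g_j+(c_j-g_j)\prod_{k\in D_j}Z_k$. Writing $t(D)=\prod_{k\in D}t_k$, we obtain from (1) that

$$
\mathbb E\prod_{j\in T}(R_j-g_j)=t(D_T)\prod_{j\in T}(c_j-g_j).\tag{2}
$$

For a single item, this shows that the mean $m_j=\mathbb ER_j$ satisfies

$$
g_j<m_j<c_j.\tag{3}
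$$

For two different items, it gives

$$
\mathrm{Cov}(R_i,R_j)=(c_i-g_i)(c_j-g_j)\,t(D_i\cup D_j)\,\{1-t(D_i\cap D_j)\},
$$

and hence

$$
\mathrm{Cov}(R_i,R_j)>0\iff D_i\cap D_j\neq\varnothing.\tag{4}
$$

### 2.3 Comparison with existing arguments

The standard approach to DINA identifiability uses a $2^J\times2^K$ matrix of marginal response probabilities, the $T$-matrix (Xu and Zhang, 2016; Xu, 2017; Gu and Xu, 2019). We borrow its basic device, which is to choose the shifts $y_j$ in (1) from two competing parameter sets so that many terms vanish. The product $t(D)$ comes from the monomial parametrization in Beerenwinkel et al. (2007). Factorized moments similar to (2) are used to learn noisy-or networks (Halpern and Sontag, 2013).

Even without a hierarchy, the proof of Gu and Xu (2019) needs an induction to identify the guessing parameters and a rank argument to identify the proportions. We need neither. A single product of shifted responses excludes a false arrow, and the logarithm of (2) identifies all the $t_k$ at once. These savings rely on the LCBN distribution, which the earlier proofs do not assume.

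Our counterexample adapts the duplicate-column obstruction in Example 2 of Gu and Xu (2019). What we add is that it can occur between ancestors under Conditions A–C, and that the perturbation can stay inside the LCBN family. Gu and Xu (2023) also give a stronger sufficient condition, restated as Theorem S.3 of Lee and Gu (2023). It compares all columns of a "densified" matrix, and our example does not affect it.

More recently, Lin and Xu (2026) studied the identifiability of $\mathbf Q$ in Boolean factor models. They assume that each class of patterns distinguished by $\mathbf Q$ has positive probability, which a hierarchy can violate.

## 3 Identifiability of the LCBN-based DINA Model

We use the same notion of identifiability as Lee and Gu (2023).

**Definition 1.** The model given by $(\mathbf Q,\mathcal E)$ is *strictly identifiable* if the following holds for every $(\boldsymbol s,\boldsymbol g,\boldsymbol t)$. Whenever $(\bar{\mathcal E},\bar{\boldsymbol s},\bar{\boldsymbol g},\bar{\boldsymbol t})$ gives the same distribution of $\mathbf R$ and $|\mathcal A(\bar{\mathcal E})|\le|\mathcal A(\mathcal E)|$, it equals $(\mathcal E,\boldsymbol s,\boldsymbol g,\boldsymbol t)$.

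We call an attribute without parents a *root*. A root is an *ancestor* if it has a child and a *singleton* otherwise. A non-root is *intermediate* if it has a child and a *leaf* otherwise.

Item $j$ *targets* attribute $k$ if $S_j$ contains $k$ but no child of $k$. By transitivity,

$$
j\text{ targets }k\iff D_j\text{ contains }k\text{ but no child of }k.\tag{5}
$$

The "sparsified" $\mathbf Q$-matrix of Lee and Gu has a one in position $(j,k)$ exactly when $j$ targets $k$. Their conditions therefore read as follows.

- **A.** After reordering the items, item $k$ targets attribute $k$ and no other, for each $k\in[K]$. The rows $j>K$ of $\mathbf Q$ form the matrix $\mathbf Q^*$.
- **B.** The number of items targeting an attribute is at least one if it is intermediate, at least two if it is an ancestor or a leaf, and at least three if it is a singleton.
- **C.** Different singletons have different columns in $\mathbf Q^*$.

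These conditions do not imply strict identifiability.

**Example 1.** Take $\mathcal E=\{1\to3,\ 2\to3\}$ and

$$
\mathbf Q=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&0\\0&0&1\end{pmatrix}.
$$

Sparsification leaves $\mathbf Q$ unchanged, each attribute is targeted twice, and there is no singleton. So A, B and C hold.

Items 3, 4 and 5 depend on $(Z_1,Z_2)$ only through $Z_1Z_2$. The responses $R_1,R_2$ are independent with means $m_1,m_2$. Given $Z_1Z_2=1$, they are independent with means $c_1,c_2$. By subtraction, these two laws and the probability $t_1t_2$ determine their law given $Z_1Z_2=0$. Hence $(t_1,t_2,g_1,g_2)$ enters the distribution of $\mathbf R$ only through $(t_1t_2,m_1,m_2)$.

Set $c_1=c_2=0.9$ and fix $t_3$ and the parameters of items 3, 4 and 5. The two rows below then give the same distribution.

| $t_1$ | $t_2$ | $g_1$ | $g_2$ | $t_1t_2$ | $m_1$ | $m_2$ |
|---|---|---|---|---|---|---|
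| 0.4 | 0.3 | 0.1 | 0.5 | 0.12 | 0.42 | 0.62 |
| 0.2 | 0.6 | 0.3 | 0.2 | 0.12 | 0.42 | 0.62 |

The example suggests the following replacement for C.

- **C′.** If two different roots have the same set of children, then some item $j>K$ targets exactly one of them.

Condition C is the case of C′ in which the common set of children is empty.

**Theorem 1.** *Consider an LCBN-based DINA model satisfying A and B.*

*(a) The hierarchy is identifiable: every alternative in Definition 1 has $\bar{\mathcal E}=\mathcal E$.*

*(b) If C′ holds, the model is strictly identifiable.*

*(c) If C′ fails, identifiability fails at every parameter value with positive guessing parameters, even when $\mathcal E$ is known.*

By part (c), part (b) contains every true case of Theorem 1 of Lee and Gu (2023). In particular, their statement holds unchanged when no two ancestors have the same children, because C′ is then the same as C. This covers the empty, linear, divergent and diamond hierarchies in their paper.

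For every other hierarchy, their statement has a counterexample. Let $a$ and $b$ be ancestors with the same children. Stack three copies of $I_K$, and in the last two copies replace the rows $\boldsymbol e_a$ and $\boldsymbol e_b$ by $\boldsymbol e_a+\boldsymbol e_b$. Then A, B and C hold, but C′ fails.

## 4 Discussion

Under Conditions A and B, Theorem 1 determines exactly when an LCBN-based DINA model is identifiable. For test design, the correction means that two basic skills supporting the same advanced skills must be separated by an item beyond the first $K$.

The TIMSS analysis of Lee and Gu (2023) is unaffected. There each attribute is the sole requirement of at least six items, so A, B and C′ hold under every hierarchy. Their consistency theorems take identifiability as a hypothesis, which Theorem 1(b) supplies for the DINA model.

We do not claim that A and B are necessary. Finding the minimal conditions for an arbitrary unknown hierarchy is a natural next question.

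---

# Supplementary Material

Section S.1 restates the conditions in terms of the sets $D_j$. Section S.2 proves Theorem 1.

## S.1 Consequences of the design conditions

Assume A and B. For each root $a$, call item $a$ a *root item*. Let $\mathcal N$ be the set of all other items, and put

$$
M_k=\{j\in\mathcal N:k\in D_j\}.
$$

**(F1)** *For $k\in[K]$, we have $k\in S_k\subseteq D_k=\{k\}\cup\mathrm{pa}(k)$.*

Each member of $S_k$ is targeted by item $k$ or is a parent of a targeted attribute. By A, the only targeted attribute is $k$.

**(F2)** *Every root is targeted by an item $j>K$, and $\bigcup_{j>K}D_j=[K]$.*

By A and B, each root and each leaf is targeted by an item $j>K$. Every other attribute is a parent of a leaf.

**(F3)** *Every $M_k$ has at least two elements.*

For a singleton this follows from B. Otherwise, $M_k$ contains an item $j>K$ by (F2). It also contains item $k$ if $k$ is not a root, and item $\ell$ for any child $\ell$ if $k$ is an ancestor.

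**(F4)** *For $k\ne\ell$, we have $M_k=M_\ell$ if and only if $k$ and $\ell$ are roots violating C′.*

If neither is a root, equality would give $k\in M_\ell$ and $\ell\in M_k$, hence the cycle $\ell\to k\to\ell$. If only $k$ is a root, equality would give $\ell\in M_k$, hence $k\to\ell$. But then an item $j>K$ targeting $k$ lies in $M_k\setminus M_\ell$, by (5).

If both are roots, then $M_k\cap[K]$ and $M_\ell\cap[K]$ are their sets of children. Suppose these agree. If $D_j$ contains one of the children, it contains both roots and $j$ targets neither. If not, then by (5) it contains exactly those of the two roots that $j$ targets. So $M_k=M_\ell$ precisely when no item $j>K$ targets exactly one of them.

## S.2 Proof of Theorem 1

For parts (a) and (b), let the barred parameters be an alternative as in Definition 1. The barred model need not satisfy A or B, but (1)–(4) hold for it. The expectation of any function of $\mathbf R$ can be computed in either model. In particular, (3) gives

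$$
\bar g_j<m_j<c_j\qquad\text{for all }j.\tag{S.1}
$$

Roots, parents, $\mathcal N$ and $M_k$ always refer to $\mathcal E$.

**Step 1: $\bar c_a=c_a$ for every root $a$, and $\bar g_i\le g_i$ for every $i\in\mathcal N$.**

Fix a root $a$. By (F2) and (F3), choose $j>K$ with $a\in S_j$, and choose $h\in M_a\setminus\{j\}$. Let

$$
V=(c_a-R_a)(R_j-g_j),\qquad \bar V=(\bar c_a-R_a)(R_j-\bar g_j).
$$

Since $S_a=\{a\}\subseteq S_j$, every pattern has $\theta_{a,\boldsymbol\alpha}=c_a$ or $\theta_{j,\boldsymbol\alpha}=g_j$. So $\mathbb EV=\mathbb E(VR_h)=0$ by (1). The hierarchy played no role here, so the same holds for $\bar V$.

The equations $\mathbb EV=\mathbb E\bar V=0$ say that

$$
(c_a-m_a)(m_j-g_j)=\mathrm{Cov}(R_a,R_j)=(\bar c_a-m_a)(m_j-\bar g_j).
$$

All four factors are positive, so $\bar c_a-c_a$ and $\bar g_j-g_j$ have the same sign. The term $R_aR_j$ cancels in $\bar V-V$, which gives

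$$
0=\mathrm{Cov}(\bar V-V,R_h)=(\bar c_a-c_a)\,\mathrm{Cov}(R_j,R_h)+(\bar g_j-g_j)\,\mathrm{Cov}(R_a,R_h).
$$

Both covariances on the right are positive by (4), because $a\in D_a\cap D_j\cap D_h$. Hence $\bar c_a=c_a$.

Now let $i\in\mathcal N$. The nonempty permissible set $D_i$ contains a root $a$. Applying (1) in the unbarred and the barred model, respectively, and using $\bar c_a=c_a$, we get

$$
\mathbb E[(c_a-R_a)(R_i-g_i)]=0,\qquad \mathbb E[(c_a-R_a)(R_i-\bar g_i)]\ge0 .
$$

Subtracting gives $(c_a-m_a)(g_i-\bar g_i)\ge0$, so $\bar g_i\le g_i$.

**Step 2: proof of (a).**

Suppose that an arrow $k\to\ell$ belongs to $\bar{\mathcal E}$ but not to $\mathcal E$. Consider the item set

$$
T=\{\ell\}\cup(S_k\setminus\{k\})\subseteq[K]\setminus\{k\}.
$$

By (F1) and acyclicity, $k\notin D_T$. Moreover, every root in $T$ is a parent of $k$. For members of $S_k\setminus\{k\}$ this is (F1). If $\ell$ is a root, note that $k\in\bar D_k\cap\bar D_\ell$. By (4) in both models, $D_k$ then meets $D_\ell=\{\ell\}$, so $\ell\in\mathrm{pa}(k)$.

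For every $U\subseteq\{K+1,\dots,J\}$, we have

$$
\mathbb E\Big[(\bar c_k-R_k)\prod_{i\in T}(R_i-\bar g_i)\prod_{j\in U}(R_j-g_j)\Big]=0 .
$$

To see this, apply (1) in the barred model. A pattern for which the product over $T$ is nonzero contains $T$, because $i\in S_i$. If it is permissible under $\bar{\mathcal E}$, it also contains $k$, because it contains $\ell$. It therefore contains $S_k$, and the first factor vanishes.

Compute the same expectation in the unbarred model and divide by $\prod_{j\in U}(c_j-g_j)$. This gives

$$
\sum_{\boldsymbol\alpha\in\mathcal A(\mathcal E):\ \boldsymbol\alpha\supseteq D_U}p_{\boldsymbol\alpha}\,(\bar c_k-\theta_{k,\boldsymbol\alpha})\prod_{i\in T}(\theta_{i,\boldsymbol\alpha}-\bar g_i)=0.\tag{S.2}
$$

First take $U=\{K+1,\dots,J\}$. By (F2), only $\boldsymbol\alpha=[K]$ occurs in the sum, so (S.1) forces $\bar c_k=c_k$.

Next take $U=\{j>K:k\notin D_j\}$. Every factor in (S.2) is now nonnegative:

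- We have $\bar c_k=c_k\ge\theta_{k,\boldsymbol\alpha}$.
- If $i\in T$ is not a root, then $\theta_{i,\boldsymbol\alpha}\ge g_i\ge\bar g_i$ by Step 1.
- If $i\in T$ is a root, some item $j>K$ targets it. Since $k$ is a child of $i$, (5) gives $j\in U$. Thus $i\in D_U\subseteq\boldsymbol\alpha$, and $\theta_{i,\boldsymbol\alpha}=c_i>\bar g_i$.

The pattern $\boldsymbol\alpha=D_{T\cup U}$ omits $k$ and contains $S_i$ for all $i\in T$. Its term is

$$
p_{\boldsymbol\alpha}(c_k-g_k)\prod_{i\in T}(c_i-\bar g_i)>0,
$$

which contradicts (S.2).

Therefore $\bar{\mathcal E}\subseteq\mathcal E$, and so $\mathcal A(\bar{\mathcal E})\supseteq\mathcal A(\mathcal E)$. The size restriction in Definition 1 makes these two sets equal. The permissible patterns determine the hierarchy, since $\{k\}\cup\mathrm{pa}(k)$ is the smallest one containing $k$. Hence $\bar{\mathcal E}=\mathcal E$.

**Step 3: proof of (b).**

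The two models now have the same hierarchy, so Step 1 also applies with their roles exchanged. Thus $\bar g_j=g_j$ for all $j\in\mathcal N$, and the left side of (2) is the same in both models for every $T\subseteq\mathcal N$.

Encode $T$ by $x_j=\mathbf 1(j\notin T)$, so that $\mathbf 1(k\in D_T)=1-\prod_{j\in M_k}x_j$. Taking logarithms in (2) and subtracting gives

$$
\sum_{j\in\mathcal N}(1-x_j)\log\frac{\bar c_j-g_j}{c_j-g_j}+\sum_{k=1}^K\Big(1-\prod_{j\in M_k}x_j\Big)\log\frac{\bar t_k}{t_k}=0\qquad\text{for all }\boldsymbol x\in\{0,1\}^{\mathcal N}.
$$

A multilinear polynomial that vanishes on $\{0,1\}^{\mathcal N}$ has all its coefficients equal to zero. By (F3), (F4) and C′, the monomials $x_j$ and $\prod_{j\in M_k}x_j$ are all different. Hence $\bar{\boldsymbol t}=\boldsymbol t$, and $\bar c_j=c_j$ for all $j\in\mathcal N$.

For a root item $a$, Step 1 gave $\bar c_a=c_a$. The equation $m_a=t_ac_a+(1-t_a)g_a$ then gives $\bar g_a=g_a$. All the parameters agree, which proves (b).

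**Step 4: proof of (c).**

Let the roots $a$ and $b$ violate C′, and put $Y=Z_aZ_b$. By (F4), each $D_j$ with $j\ne a,b$ contains both roots or neither. Given $Y$, the responses to these items are therefore independent of $(R_a,R_b)$, and their conditional law does not involve $(t_a,t_b,g_a,g_b)$.

With $f(r;x)=x^r(1-x)^{1-r}$, the law of $(R_a,R_b,Y)$ is determined by

$$
\begin{aligned}
\mathbb P(R_a=r,\ R_b=r',\ Y=1)&=t_at_b\,f(r;c_a)f(r';c_b),\\
\mathbb P(R_a=r,\ R_b=r')&=f(r;m_a)f(r';m_b).
\end{aligned}
$$

Keep all other parameters fixed, and set

$$
\bar t_a=\lambda t_a,\qquad \bar t_b=t_b/\lambda,\qquad \bar g_i=\frac{m_i-\bar t_ic_i}{1-\bar t_i}\quad(i=a,b).
$$

If $g_a,g_b>0$, these are valid parameters for all $\lambda$ near $1$. They preserve $t_at_b$, $m_a$ and $m_b$, and hence the distribution of $\mathbf R$. Taking $\lambda\ne1$ proves (c). $\qquad\blacksquare$
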